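\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\ox{\bar{x}}

\begin{document}

\title{A short proof of the An--Yen optimality conditions based on the Fr\'echet second-order subdifferential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the minimization of a $C^1$-smooth function over a generalized polyhedral convex set in a Banach space. Assuming that the gradient is calm at a local solution, An and Yen have obtained necessary optimality conditions in terms of the second-order tangent set and the Fr\'echet second-order subdifferential. We prove their theorem in full, directly from the definitions and with no auxiliary results. The condition on the second-order tangent set follows from convexity alone, and the condition on the subdifferential follows by integrating one inequality along a feasible segment. An example shows that calmness cannot be omitted.
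\end{abstract}

\section{Introduction}

Second-order necessary conditions are a standard means of discarding stationary points that are not local minima; see \cite{BS,Rus}. For a $C^2$-smooth objective function they involve the Hessian. For functions with locally Lipschitz gradients ($C^{1,1}$-smooth functions), Hiriart-Urruty \textit{et al.}~\cite{HSN} have replaced the Hessian by a set of generalized Hessian matrices.

\medskip
For $C^1$-smooth functions one can use the Fr\'echet second-order subdifferential of Mordukhovich~\cite{Mor}. Chieu \textit{et al.}~\cite[Theorem~3.3]{CLY} have shown that it is positive semi-definite at an unconstrained local minimum where the gradient is calm. Dai~\cite{Dai} has treated linear equality constraints in finite dimensions. The main theorem of An and Yen~\cite[Section~4]{AY} contains both results and allows any generalized polyhedral convex constraint set in a Banach space. Later, An \textit{et al.}~\cite{AXY} have applied the same subdifferential to Lagrangian functions, and Khanh \textit{et al.}~\cite[Theorem~4.3]{KKMP} have obtained a related condition for prox-regular functions on $\mathbb R^n$ by reducing to \cite{CLY} through Moreau envelopes. (We have not examined the proofs in \cite{AXY,CLY,Dai}.)

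\medskip
The only proof of the An--Yen theorem that we know is the original one. It has two parts. The first computes the contingent cone $T_C(\ox)$ of the constraint set, establishes the identity $T^2_C(\ox,v)=T_{T_C(\ox)}(v)$ for the second-order tangent set, and then applies a structural result of Luan \textit{et al.}~\cite[Proposition~2.22]{LYY} to the iterated cone. The second argues by contradiction, selecting mean value points on a sequence of segments and estimating the normal cone quotient at those points.

\medskip
Our aim is to give a simpler proof of the same statement. No tangent set is computed: the whole first part is replaced by passing to the limit in the inequality $\langle\nabla f(\ox),x-\ox\rangle\ge0$, $x\in C$. The second part is replaced by a bound on the derivative of $t\mapsto f(\ox-tv)$, which is integrated once.

\medskip
The ingredients are elementary, and we do not claim them as new. The idea of moving in the direction $-v$ and using calmness there is taken from~\cite{AY}. Absorbing the increment of a calm mapping into the error term is the usual scalarization argument for Fr\'echet coderivatives; see, e.g., \cite{HLM}. Estimating $f$ to second order along a feasible segment is the classical method for $C^2$-smooth problems. It is used in \cite[Section~3]{AY} and, for $C^{1,1}$-smooth problems and the limiting second-order subdifferential, in \cite[Proposition~3.1]{HJT}.

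\medskip
Section~2 recalls the definitions. Section~3 contains the theorem, its proof, two remarks on the hypotheses, and an example.

\section{Preliminaries}

Throughout, $X$ is a real Banach space with dual $X^*$, and $X$ is canonically embedded in $X^{**}$. This section contains only definitions.

\subsection{Second-order tangent sets}

\begin{definition}[See {\cite[Definitions~3.11 and~3.41]{Rus}}]
Let $\ox\in C\subset X$. The \textit{contingent cone} $T_C(\ox)$ consists of all limits
\begin{equation}\label{T1}
u=\lim_{k\to\infty}\frac{x_k-\ox}{\tau_k},\qquad x_k\in C,\ \ \tau_k\downarrow0.
\end{equation}
For $v\in T_C(\ox)$, the \textit{second-order tangent set} $T^2_C(\ox,v)$ consists of all limits
\begin{equation}\label{T2}
w=\lim_{k\to\infty}\frac{x_k-\ox-\tau_kv}{\tau_k^2/2},\qquad x_k\in C,\ \ \tau_k\downarrow0.
\end{equation}
\end{definition}

\subsection{Generalized polyhedral convex sets}

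\begin{definition}[See {\cite[p.~133]{BS}}]
A set $C\subset X$ is \textit{generalized polyhedral convex} if
\begin{equation}\label{gpc}
C=\{x\in L\mid \langle x_i^*,x\rangle\le\alpha_i,\ i=1,\dots,p\}
\end{equation}
for some closed affine subspace $L\subset X$, some $x_i^*\in X^*$, and some $\alpha_i\in\mathbb R$.
\end{definition}

\subsection{The Fr\'echet second-order subdifferential}

\begin{definition}[See {\cite[Chapter~1]{Mor}}]
Let $f:X\to\mathbb R$ be $C^1$-smooth and let $\ox,v\in X$. The value $\widehat\partial^2f(\ox)(v)$ of the \textit{Fr\'echet second-order subdifferential} is the set of all $z\in X^*$ such that $(z,-v)$ is a Fr\'echet normal to the graph of $\nabla f$ at $(\ox,\nabla f(\ox))$. Explicitly, for each $\varepsilon>0$ the inequality
\begin{equation}\label{sub}
\langle z,x-\ox\rangle-\langle\nabla f(x)-\nabla f(\ox),v\rangle
\le\varepsilon\big(\|x-\ox\|+\|\nabla f(x)-\nabla f(\ox)\|\big)
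\end{equation}
holds for all $x$ in some neighborhood of $\ox$.
\end{definition}

\section{Problems in the $C^1$-smooth setting}

Given a $C^1$-smooth function $f:X\to\mathbb R$ and a set $C\subset X$, we study the problem
\begin{equation}
\min\{f(x)\mid x\in C\}.\tag{P}
\end{equation}

\begin{theorem}[An and Yen {\cite[Section~4]{AY}}]\label{main}
Let $C$ be generalized polyhedral convex and let $\ox$ be a local solution of {\rm (P)}. Assume that $\nabla f$ is calm at $\ox$, that is, for some $\ell>0$,
\begin{equation}\label{calm}
\|\nabla f(x)-\nabla f(\ox)\|\le\ell\|x-\ox\|\quad\text{for all $x$ near $\ox$}.
\end{equation}
Then
\begin{equation}\label{c0}
\langle\nabla f(\ox),u\rangle\ge0\quad\text{for all }u\in T_C(\ox).
\end{equation}
Moreover, if $v\in T_C(\ox)$, $-v\in T_C(\ox)$, and $\langle\nabla f(\ox),v\rangle=0$, then
\begin{align}
\langle\nabla f(\ox),w\rangle&\ge0\quad\text{for all }w\in T_C^2(\ox,v),\label{c1}\\
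\langle z,v\rangle&\ge0\quad\text{for all }z\in\widehat\partial^2f(\ox)(v).\label{c2}
\end{align}
\end{theorem}

\begin{proof}
Since $C$ is convex and $\ox$ is a local solution, every $x\in C$ satisfies
\[
\langle\nabla f(\ox),x-\ox\rangle=\lim_{t\downarrow0}\frac{f(\ox+t(x-\ox))-f(\ox)}{t}\ge0.
\]
So $\nabla f(\ox)$ is nonnegative on the quotients in \eqref{T1} and, as it vanishes at $v$, on those in \eqref{T2}. Passing to the limit gives \eqref{c0} and \eqref{c1}.

Next, write $C$ as in \eqref{gpc} and $-v$ as a limit \eqref{T1}. The quotients lie in the closed subspace $L-\ox$ and satisfy $\langle x_i^*,\cdot\rangle\le0$ whenever $\langle x_i^*,\ox\rangle=\alpha_i$, so the same is true of $-v$. The finitely many other inequalities in \eqref{gpc} are strict at $\ox$. Hence $\ox-tv\in C$ for all small $t\ge0$.

Finally, fix $z\in\widehat\partial^2f(\ox)(v)$ and $\varepsilon>0$, and put $c:=\langle z,v\rangle+\varepsilon(1+\ell)\|v\|$. Taking $x=\ox-tv$ in \eqref{sub}, and using \eqref{calm} and $\langle\nabla f(\ox),v\rangle=0$, we get
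\[
\frac{d}{dt}f(\ox-tv)=-\langle\nabla f(\ox-tv),v\rangle\le ct
\]
for all small $t\ge0$. By local optimality and integration,
\[
0\le f(\ox-tv)-f(\ox)\le\tfrac12ct^2
\]
for all small $t>0$. Thus $c\ge0$, and letting $\varepsilon\downarrow0$ gives \eqref{c2}.
\end{proof}

\begin{remark}
The first paragraph of the proof uses neither polyhedrality, nor calmness, nor the condition $-v\in T_C(\ox)$. Hence \eqref{c1} holds for every convex set $C$ and every \textit{critical direction} $v$, that is, every $v\in T_C(\ox)$ with $\langle\nabla f(\ox),v\rangle=0$. This can also be read off from the known inclusion $T^2_C(\ox,v)\subset T_{T_C(\ox)}(v)$ for convex sets (see \cite[Section~3.2]{BS}), which the proof does not need.
\end{remark}

\begin{remark}
As in \cite{AY}, the proof of \eqref{c2} uses $-v\in T_C(\ox)$ but not $v\in T_C(\ox)$. It therefore covers the classical setting as well. Indeed, let $f$ be $C^2$-smooth, let $d$ be any critical direction, and put $v=-d$. Then \eqref{calm} holds and $z=\nabla^2f(\ox)^*v$ belongs to $\widehat\partial^2f(\ox)(v)$, so $\langle\nabla^2f(\ox)d,d\rangle=\langle z,v\rangle\ge0$. Together with the preceding remark, this recovers the theorem of \cite[Section~3]{AY} on $C^2$-smooth problems with generalized polyhedral convex constraint sets.
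\end{remark}

The last example of \cite{AY} shows that \eqref{c2} may fail if $-v\notin T_C(\ox)$. The following one shows that it may also fail without \eqref{calm}, even when $C$ is a line in the plane.

\begin{example}
Let $X=\mathbb R^2$ be the Euclidean plane with standard basis $e_1,e_2$, and let $C=\mathbb Re_1$, $\ox=0$, $v=e_1$. For $r>0$ put $\psi(r)=1/\ln(1+1/r)$. Then
\[
0<r\psi'(r)=\frac{\psi(r)^2}{1+r}\le\psi(r)^2,
\]
and both $\psi(r)$ and $r/\psi(r)$ tend to $0$ as $r\downarrow0$. Define $f(0)=0$ and $f(x)=x_2\psi(r)$ for $r=\|x\|>0$. Since $|f(x)|\le r\psi(r)$, one has $\nabla f(0)=0$. For $x\ne0$,
\[
\|\nabla f(x)-\psi(r)e_2\|=|x_2|\psi'(r)\le\psi(r)^2.
\]
Hence $f$ is $C^1$-smooth. It vanishes on $C$, so $\ox$ solves (P). Also, $\pm v\in T_C(\ox)$ and $\langle\nabla f(\ox),v\rangle=0$. For any $z\in\mathbb R^2$ and small $r>0$,
\[
\frac{|\langle z,x\rangle-\langle\nabla f(x),e_1\rangle|}{\|x\|+\|\nabla f(x)\|}
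\le\frac{\|z\|r+\psi(r)^2}{\psi(r)-\psi(r)^2},
\]
and the right-hand side tends to $0$ as $r\downarrow0$. Therefore $\widehat\partial^2f(\ox)(v)=\mathbb R^2$, and $z=-e_1$ violates \eqref{c2}.
\end{example}

\end{document}
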